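\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Convergence Proof for\\ Accelerated Projection-Based Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear systems too large for one computer are often solved by dividing the equations among machines that report to a master. For this setting, Azizan-Ruhi, Lahouti, Avestimehr and Hassibi introduced Accelerated Projection-Based Consensus (APC), and identified its region of convergence, its optimal rate and its optimal parameters. We give a short, self-contained proof of their theorem. Averaging over the machines reduces the iteration to $2\times2$ matrices, and evaluating their characteristic polynomials at the single point $1$ determines the optimal rate and parameters. The proof needs no Schur complement, no formula for the roots, no stability criterion and no division of the parameter plane into regions. It also shows that the optimal parameters exist and are unique. Finally, the same reduction shows that the master's estimates are exactly the iterates of a heavy-ball method.
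\end{abstract}

\section{Introduction}

When a computation is spread over many machines, every iteration costs a round of communication. The choice between distributed algorithms therefore rests largely on their rates of convergence, and it is useful to have derivations of these rates that can be checked quickly.

This paper concerns Accelerated Projection-Based Consensus (APC), a two-parameter distributed solver for linear equations due to Azizan-Ruhi, Lahouti, Avestimehr and Hassibi \cite{apc}. Their main theorem describes the parameters for which APC converges. It also states that the best rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the condition number of an average of projection matrices.

The proof in \cite{apc} expands the characteristic determinant of a large block matrix by a Schur complement, and then asserts where the eigenvalues must lie at the optimum. Zhang et al.\ \cite{zhang} work with the same matrix and compute its eigenvalues and Jordan structure at the proposed parameters. Velasevic et al.\ \cite{velasevic} use the theorem to compare APC with gradient methods. The same rate is familiar from the heavy-ball method \cite{polyak}, where its optimality has been proved by a case analysis \cite{goujaud}, by the Jury stability criterion \cite{mohammadi}, and by a bound on the roots of a polynomial in terms of its value at $1$ \cite{arjevani}.

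Our contribution is a proof of the whole theorem in about one page, under the original assumptions (Section~\ref{sec:apc}). It rests on two observations. First, the master sees the machines only through their average, so the iteration reduces to a $2\times2$ recursion for each eigenvalue of the averaged projection. Second, the characteristic polynomial of that recursion, evaluated at $1$, is proportional to the eigenvalue. If all roots have modulus at most $r<1$, these values lie between $(1-r)^2$ and $(1+r)^2$, and so $\sqrt\kappa\le(1+r)/(1-r)$. Reductions of the first kind are classical for over-relaxation methods \cite{young}, and we take the idea of evaluating at $1$ from Arjevani, Shalev-Shwartz and Shamir \cite{arjevani}. No result of those works is assumed. We compare the proof with earlier ones in Section~\ref{sec:comparison}, and derive the heavy-ball form of APC in Section~\ref{sec:hb}.

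\section{The Setup}

We keep the setting and notation of \cite{apc}. A real system $Ax=b$ in $n$ unknowns has a unique solution $x^*$. Its equations are divided into $m$ blocks $A_ix=b_i$, one for each machine, where $A_i\in\mathbb R^{p\times n}$ has full row rank. Put
\[
P_i=I-A_i^T(A_iA_i^T)^{-1}A_i,\qquad X=I-\frac1m\sum_{i=1}^mP_i ,
\]
so that $P_i$ is the orthogonal projection onto $\ker A_i$. The quantity $v^TXv=\frac1m\sum_i\|(I-P_i)v\|^2$ is at most $\|v\|^2$, and it vanishes only if $Av=0$, that is, only if $v=0$. Hence the symmetric matrix $X$ has orthonormal eigenvectors $v_1,\dots,v_n$ with eigenvalues
\[
1\ge\mu_{\max}=\mu_1\ge\dots\ge\mu_n=\mu_{\min}>0 .
\]
We write $\kappa=\kappa(X)=\mu_{\max}/\mu_{\min}$.

\section{Accelerated Projection-Based Consensus}\label{sec:apc}

\subsection{The Algorithm}

Machine $i$ starts from any solution $x_i(0)$ of its own block, and the master starts from any vector $\bar x(0)$. Given real parameters $\gamma$ and $\eta$, APC repeats
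\begin{align*}
x_i(t+1)&=x_i(t)+\gamma P_i\bigl(\bar x(t)-x_i(t)\bigr),\qquad i=1,\dots,m,\\
\bar x(t+1)&=\frac\eta m\sum_{i=1}^m x_i(t+1)+(1-\eta)\bar x(t).
\end{align*}
Let $e_i=x_i-x^*$ and $\bar e=\bar x-x^*$. Each $e_i(t)$ starts and stays in $\ker A_i$, where $P_i$ acts as the identity. Therefore
\begin{subequations}\label{eq:err}
\begin{align}
e_i(t+1)&=(1-\gamma)e_i(t)+\gamma P_i\bar e(t),\qquad i=1,\dots,m,\label{eq:err1}\\
\bar e(t+1)&=\frac\eta m\sum_{i=1}^m e_i(t+1)+(1-\eta)\bar e(t).\label{eq:err2}
\end{align}
\end{subequations}
We abbreviate this as $e(t+1)=Ge(t)$, where $e=(e_1,\dots,e_m,\bar e)\in\mathbb R^{(m+1)n}$.

\subsection{Convergence Analysis}

As in \cite{apc}, the \emph{rate of convergence} $\rho=\rho(\gamma,\eta)$ is the spectral radius of $G$. Equivalently, it is the largest value of $\limsup_t\|e(t)\|^{1/t}$ over all solutions of \eqref{eq:err}. An error \emph{converges linearly} if there is a $q\in(0,1)$ such that it is $O(q^t)$ for every solution.

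Set $\alpha=\gamma\eta$ and $\beta=(\gamma-1)(\eta-1)$. In this notation the quadratics of \cite{apc} are
\begin{equation}\label{eq:p}
p_j(\lambda)=\lambda^2-(1+\beta-\alpha\mu_j)\lambda+\beta,\qquad j=1,\dots,n.
\end{equation}
Let $r=r(\gamma,\eta)$ be the largest modulus of a root of any of them, and let
\[
S=\{(\gamma,\eta)\in[0,2]\times\mathbb R \mid r(\gamma,\eta)<1\}.
\]
The following is Theorem~1 of \cite{apc}, with the endpoint $\gamma=2$ and the choice of solution in \eqref{eq:opt} made explicit.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(i)] For $\gamma\in[0,2]$, the master's error $\bar e(t)$ converges linearly if and only if $(\gamma,\eta)\in S$. For all real $\gamma,\eta$ we have $\rho=\max\{r,|1-\gamma|\}$, and the full error $e(t)$ converges linearly if and only if $(\gamma,\eta)\in S$ and $\gamma\ne2$.
\item[(ii)] The minimum of $\rho$ over all real $\gamma,\eta$ is
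\[
\rho_*=\frac{\sqrt{\kappa(X)}-1}{\sqrt{\kappa(X)}+1}.
\]
It is attained at exactly one pair $(\gamma^*,\eta^*)$, which is the only solution of
\begin{equation}\label{eq:opt}
\begin{cases}
\mu_{\max}\eta\gamma=\bigl(1+\sqrt{(\gamma-1)(\eta-1)}\bigr)^2,\\
\mu_{\min}\eta\gamma=\bigl(1-\sqrt{(\gamma-1)(\eta-1)}\bigr)^2
\end{cases}
\end{equation}
with $\gamma\le\eta$ and $0\le(\gamma-1)(\eta-1)<1$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:main} of the supplementary material. It does not depend on either of the propositions below.

\subsection{Boundary Cases and Initialization}

Both clarifications in Theorem~\ref{thm:main} are necessary. If $\mu_{\max}<1$, then $(2,1)\in S$, since the roots of $p_j$ are $0$ and $1-2\mu_j$. For this pair the master converges, but $G$ has the eigenvalue $-1$. As for \eqref{eq:opt}, it is symmetric in $\gamma$ and $\eta$, while $\rho$ is not. For $\kappa>1$ it also has solutions with $\sqrt\beta=1/\rho_*$, at which the iteration diverges.

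The spectral radius allows arbitrary initial errors, whereas a run of the algorithm has $e_i(0)\in\ker A_i$. This distinction is not examined in \cite{apc}. In the intended regime, where $p$ is small compared with $n$, it has no effect. Let $\rho_{\rm run}$ be the largest value of $\limsup_t\|e(t)\|^{1/t}$ over runs of the algorithm.

\begin{proposition}\label{prop:run}
If $m(n-p)>n$, then $\rho_{\rm run}=\rho$. If $m(n-p)=n$, then $\rho_{\rm run}$ equals $\rho$ or $r$. In both cases the minimum of $\rho_{\rm run}$ is $\rho_*$, and for $\gamma\in[0,2)$ we have $\rho_{\rm run}<1$ if and only if $(\gamma,\eta)\in S$.
\end{proposition}

We prove this in Section~\ref{app:run}. The two cases include every system with $m\ge2$ and $p\le n/2$, and some such condition is needed. For example, let $n=3$ and $m=p=2$, and let the nullspaces be two different coordinate axes. Then $\kappa=2$, yet with $(\gamma,\eta)=(2,1)$ every run reaches $x^*$ in two iterations.

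\section{Comparison with Related Proofs}\label{sec:comparison}

A proof of Theorem~\ref{thm:main} has three tasks. It must find the spectrum of $G$, show that no parameters do better than $\rho_*$, and show that some real parameters attain $\rho_*$. Table~\ref{tab} lists how each analysis of APC handles them.

\begin{table}[ht]
\centering\small
\caption{The three tasks in the analysis of APC.}\label{tab}
\begin{tabular}{llll}
\toprule
 & Spectrum of $G$ & Lower bound & Attainment\\
\midrule
Azizan-Ruhi et al.\ \cite{apc} & Schur complement & asserted & reduced to \eqref{eq:opt}\\
Zhang et al.\ \cite{zhang} & as in \cite{apc} & not treated & explicit radicals\\
This paper & averaging & value of $p_j(1)$ & a sum and a product\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Block-Matrix Analysis}

In \cite{apc}, the quadratics \eqref{eq:p} emerge from a determinant of order $(m+1)n$. Here they come from a product of two triangular $2\times2$ matrices, one for the machines' step and one for the master's. The optimization in \cite{apc} starts from the unproved claim that, at the optimum, all roots are complex and have the same modulus. It also does not check that \eqref{eq:opt} has a real solution with $|1-\gamma|\le\rho_*$. Zhang et al.\ \cite{zhang}, who consider one equation per machine, solve \eqref{eq:opt} in closed form and compute the resulting roots. Our proof settles all of these points without solving for either the parameters or the roots.

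\subsection{Analyses of the Heavy-Ball Method}

The polynomials \eqref{eq:p} are those of the heavy-ball method with step size $\alpha$ and momentum $\beta$, so the missing lower bound could be imported from that literature. One route computes the largest root separately in three regions of the parameter plane \cite[Proposition~2.1]{goujaud}. Another uses the Jury criterion to describe the quadratics with roots in a given disc as a triangle, and then fits a segment inside it \cite[Section~IV]{mohammadi}. Closest to ours is \cite[Lemma~6]{arjevani}, which bounds the largest root of a real monic polynomial of any degree by its value at $1$. Step~2 of our proof is the quadratic case of that idea, for which the triangle inequality is enough.

\subsection{Over-Relaxation}

Recursion \eqref{eq:err} is two-parameter successive over-relaxation, also called modified SOR, applied to the equations $e_i=P_i\bar e$ and $\bar e=\frac1m\sum_ie_i$. It is classical that such iterations are governed by quadratics and are related to two-step methods \cite{young,avdelas}. Step~1 of our proof is a direct version of this reduction for APC.

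\section{A Heavy-Ball Form of the Master's Iteration}\label{sec:hb}

Let $Cx=d$ be the system obtained by multiplying the $i$th block by $(A_iA_i^T)^{-1/2}$, so that $C^TC=mX$. It is observed in \cite{apc} that the heavy-ball method on this system has the same optimal rate as APC. Our reduction shows that the two methods in fact obey the same recursion.

\begin{proposition}\label{prop:hb}
For all $\gamma,\eta$ and all $t\ge1$,
\begin{equation}\label{eq:hb}
\bar x(t+1)=\bar x(t)-\frac\alpha m C^T\bigl(C\bar x(t)-d\bigr)+\beta\bigl(\bar x(t)-\bar x(t-1)\bigr).
\end{equation}
If $\bar x(0)=\frac1m\sum_ix_i(0)$ and $(\gamma,\eta)=(\gamma^*,\eta^*)$, then for $t\ge1$
\[
\|\bar x(t)-x^*\|\le\bigl(1+(1+\rho_*)t\bigr)\rho_*^{\,t}\,\|\bar x(0)-x^*\| .
\]
When $\kappa>1$, the factor linear in $t$ cannot be replaced by a constant.
\end{proposition}

The proof is in Section~\ref{app:hb}. Bounds of this shape are classical for two-step methods \cite{golub}. The last assertion shows that the optimal rate has to be understood through $t$th roots, as we have done, and not as a bound $O(\rho_*^{\,t})$.

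\section{Conclusion}

We proved the convergence theorem for APC by averaging over the machines and evaluating a quadratic at $1$. The argument gives the region of convergence, the optimal rate, and the existence and uniqueness of the optimal parameters. It also explains why APC matches the preconditioned heavy-ball method: the master's estimates follow that method's recursion.

\newpage
\begin{center}
{\huge Supplementary Material}
\end{center}
\appendix

\section{Proof of the Main Result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: average over the machines.}
Let $u=\frac1m\sum_ie_i$. By \eqref{eq:err},
\begin{equation}\label{eq:avg}
u(t+1)=(1-\gamma)u(t)+\gamma(I-X)\bar e(t),\qquad
\bar e(t+1)=\eta u(t+1)+(1-\eta)\bar e(t).
\end{equation}
So each iteration multiplies the pair $(v_j^Tu,\,v_j^T\bar e)$ by
\[
T_j=\begin{bmatrix}1&0\\ \eta&1-\eta\end{bmatrix}
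\begin{bmatrix}1-\gamma&\gamma(1-\mu_j)\\0&1\end{bmatrix}.
\]
This matrix has determinant $\beta$ and trace $1+\beta-\alpha\mu_j$, so its characteristic polynomial is $p_j$. The map $e\mapsto(u,\bar e)$ is onto, and on its kernel \eqref{eq:err} is multiplication by $1-\gamma$. In a suitable basis, $G$ is therefore block triangular with diagonal blocks $(1-\gamma)I,T_1,\dots,T_n$, and\footnote{If $m=1$ the first block is absent, but then $X=I$ and $1-\gamma$ is an eigenvalue of every $T_j$.}
\[
\rho=\max\{r,|1-\gamma|\}.
\]
If $\gamma=0$, then $p_j(1)=0$ and $(\gamma,\eta)\notin S$. Thus $\rho<1$ exactly when $(\gamma,\eta)\in S$ and $\gamma\ne2$.

If $r<1$, then $(u,\bar e)$ converges linearly. Conversely, if $\bar e(t)\to0$ from every start, then \eqref{eq:avg} forces $\eta\ne0$ and $u(t)\to0$. Hence $T_j^t\to0$ for all $j$, and $r<1$. This proves~(i).

\medskip\noindent
\textbf{Step 2: evaluate at $1$.}
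We show that $r\ge\rho_*$, for which we may assume $r<1$. If $\lambda,\lambda'$ are the roots of $p_j$, then
\[
\alpha\mu_j=p_j(1)=(1-\lambda)(1-\lambda').
\]
This number is positive, because $p_j$ is monic and has no root in $[1,\infty)$. Each of the two factors has modulus between $1-r$ and $1+r$. Therefore
\begin{equation}\label{eq:key}
(1-r)^2\le\alpha\mu_{\min}\le\alpha\mu_{\max}\le(1+r)^2 .
\end{equation}
Hence $\sqrt\kappa\le(1+r)/(1-r)$, which is the same as $r\ge\rho_*$.

If $r=\rho_*$, both outer inequalities in \eqref{eq:key} are equalities. Both roots of $p_n$ then equal $r$, the only point of the disc $|\lambda|\le r$ at distance $1-r$ from $1$. Their product is $\beta$, so
\begin{equation}\label{eq:ab}
\alpha=\frac{(1+\rho_*)^2}{\mu_{\max}}=\frac{(1-\rho_*)^2}{\mu_{\min}},\qquad\beta=\rho_*^2 .
\end{equation}
Condition \eqref{eq:ab} is equivalent to \eqref{eq:opt} with $0\le\beta<1$, since in that range the quotient of the two equations in \eqref{eq:opt} says $\sqrt\beta=\rho_*$.

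\medskip\noindent
\textbf{Step 3: attain the bound.}
Suppose \eqref{eq:ab} holds. Each $\alpha\mu_j$ then lies between $(1-\rho_*)^2$ and $(1+\rho_*)^2$, so $|1+\beta-\alpha\mu_j|\le2\rho_*=2\sqrt\beta$. Thus $p_j$ has nonpositive discriminant, and its roots are conjugates with product $\rho_*^2$. Hence $r=\rho_*$.

It follows that $\rho\ge\rho_*$ always, with equality exactly when \eqref{eq:ab} holds and $|1-\gamma|\le\rho_*$. Now \eqref{eq:ab} says that $\gamma-1$ and $\eta-1$ have product $\rho_*^2$ and sum
\[
\alpha-1-\beta=\frac{(1+\rho_*)^2}{\mu_{\max}}-1-\rho_*^2\ \ge\ 2\rho_* ,
\]
where we used $\mu_{\max}\le1$. Two numbers with this sum and product are real, nonnegative, and unique up to order. Their geometric mean is $\rho_*$, so $|1-\gamma|\le\rho_*$ holds exactly for the order $\gamma\le\eta$. This proves~(ii).
\end{proof}

\section{Proof of Proposition~\ref{prop:run}}\label{app:run}

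\begin{proof}
The initial errors of runs form the $G$-invariant subspace
\[
V=\ker A_1\times\dots\times\ker A_m\times\mathbb R^n,
\]
and $\rho_{\rm run}$ is the spectral radius of $G$ on $V$.

Suppose first that there are $z_i\in\ker A_i$, not all zero, with $\sum_iz_i=0$. By counting dimensions, this is always so when $m(n-p)>n$. Then $(z_1,\dots,z_m,0)\in V$ is an eigenvector for $1-\gamma$. For a root $\lambda\ne1-\gamma$ of $p_j$, consider, as in \cite[Lemma~5]{zhang}, the nonzero vector
\[
w=\bigl(\gamma P_1v_j,\ \dots,\ \gamma P_mv_j,\ (\lambda+\gamma-1)v_j\bigr)
\]
in the complexification of $V$. Update \eqref{eq:err1} multiplies its first $m$ blocks by $\lambda$. Update \eqref{eq:err2} then turns the last block into
\[
\bigl[\lambda\alpha(1-\mu_j)+(1-\eta)(\lambda+\gamma-1)\bigr]v_j
=\bigl[\lambda(\lambda+\gamma-1)-p_j(\lambda)\bigr]v_j .
\]
So $Gw=\lambda w$. Every eigenvalue of $G$ therefore occurs on $V$, and $\rho_{\rm run}=\rho$.

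If there are no such $z_i$ and $m(n-p)=n$, then $e\mapsto(u,\bar e)$ is a bijection from $V$ to $\mathbb R^{2n}$. Step~1 above then gives $\rho_{\rm run}=r$.

Finally, by Steps~1--3, both $r$ and $\rho$ have minimum $\rho_*$, and for $\gamma\in[0,2)$ each is less than $1$ exactly on $S$.
\end{proof}

\section{Proof of Proposition~\ref{prop:hb}}\label{app:hb}

\begin{proof}
Fix $j$ and let $c(t)=v_j^T\bar e(t)$. The Cayley--Hamilton identity $p_j(T_j)=0$ gives
\begin{equation}\label{eq:scalar}
c(t+1)=(1+\beta-\alpha\mu_j)c(t)-\beta c(t-1),\qquad t\ge1 .
\end{equation}
Since $C^T(C\bar x-d)=mX\bar e$, this is the component of \eqref{eq:hb} along $v_j$.

If $\bar e(0)=u(0)$, then \eqref{eq:avg} gives $c(1)=(1-\alpha\mu_j)c(0)$. So \eqref{eq:scalar} also holds at $t=0$ if we put $c(-1)=c(0)$. In terms of the roots $\lambda,\lambda'$ of $p_j$, it says that $c(t)-\lambda'c(t-1)$ is multiplied by $\lambda$ at each step. Hence
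\begin{equation}\label{eq:first}
c(t)=\lambda'c(t-1)+\lambda^t(1-\lambda')c(0),\qquad t\ge1 .
\end{equation}
At the optimal parameters $|\lambda|=|\lambda'|=\rho_*$, and induction yields $|c(t)|\le(1+(1+\rho_*)t)\rho_*^{\,t}|c(0)|$. Squaring and summing over $j$ proves the bound.

For the last assertion, let $\kappa>1$, so that $0<\rho_*<1$ and $\mu_{\min}<1$. Take $j=n$ and $e_i(0)=P_iv_n$. Then $c(0)=1-\mu_{\min}\ne0$ and $\lambda=\lambda'=\rho_*$, and \eqref{eq:first} gives $c(t)=(1+(1-\rho_*)t)\rho_*^{\,t}c(0)$.
\end{proof}

\end{document}
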